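# Short Proofs for the g-BH Decision Rule in Out-of-Distribution Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Benjamini–Hochberg (g-BH) procedure of Ma, Zou and Liu (2024) turns a score function into a decision rule for out-of-distribution (OOD) detection. It comes with two theorems: control of the false discovery rate (FDR), and a bound on the expected false positive rate (FPR). This paper gives a short, self-contained proof of each. For the FDR, conditional quantiles reduce the data-dependent threshold to a constant one, where the claim is the definition of a p-value. One argument covers independence, positive dependence and every admissible transformation of the p-values. For the FPR, a deterministic counting inequality replaces the usual concentration argument. It gives a smaller constant and allows arbitrary dependence. The FPR bound needs two conditions that appear in the original proof but not in its statement. We state them precisely and show by example that neither can be dropped.

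## 1. Introduction

An OOD detector scores each test input and then decides which inputs to flag. Ma et al. (2024) treat this decision as a multiple testing problem. Their g-BH procedure applies the step-up rule of Benjamini & Hochberg (1995) to transformed p-values $f(p_i)$. Their Theorem 3.6 states that it controls the FDR, and their Theorem 4.2 bounds the expected fraction of OOD inputs that it misses.

In both theorems, the difficulty is that the rejection threshold depends on the data. For the FDR under positive dependence, the shortest proof we know is that of Finner et al. (2009), as presented by Wang (2022). It splits the error according to the number of rejections and telescopes the resulting sum. To apply it here, one also needs a lemma that converts conditioning on $p_i=x$ into conditioning on $p_i\le x$. For the FPR, earlier analyses use independence to show that the random threshold is on the correct side of a fixed one with high probability (Arias-Castro & Chen, 2017; Rabinovich et al., 2020; Ma et al., 2024). This suggests a question:

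> *Can a pointwise inequality replace the random threshold by a fixed one?*

It can, in both theorems. Our contributions are the following.

(1) We prove Theorem 3.6 of Ma et al. in full, without a conversion lemma, a telescoping sum or a leave-one-out argument. The proof also covers the one combination of function class and dependence condition that their statement omits.

(2) We show that, on every data set, g-BH misses at most twice as many OOD inputs as a certain fixed threshold does. Taking expectations gives the bound of their Theorem 4.2, with a smaller constant and without independence.

(3) We show that their Theorem 4.2 is false if read literally. It needs a growth restriction on $f$ and a largeness condition on $n$, both of which their appendix invokes.

Section 2 fixes notation. Sections 3 and 4 state the FDR and FPR results, and Section 5 compares them with the originals. Appendix A discusses related work, and Appendices B and C contain all proofs.

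## 2. Preliminaries

### 2.1. Background

There are $n$ test inputs, and the $i$-th null hypothesis says that input $i$ is in-distribution. Let $\mathcal N_0$ and $\mathcal N_1$ index the true and false nulls, with sizes $n_0$ and $n_1$. We observe p-values $\mathbf p=(p_1,\dots,p_n)\in[0,1]^n$, so that

$$\mathbb P(p_i\le c)\le c\qquad\text{for } i\in\mathcal N_0,\ c\in[0,1].\tag{1}$$

For a rule that declares the inputs in $\mathcal R$ to be OOD, set

$$\mathrm{FDP}=\frac{|\mathcal R\cap\mathcal N_0|}{\max\{|\mathcal R|,1\}},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \mathrm{FPR}=\frac{|\mathcal N_1\setminus\mathcal R|}{n_1}.$$

In-distribution is the positive class, so a false positive is a missed OOD input.

### 2.2. Generalized BH Procedure

The admissible transformations are the functions on $(0,1)$ in

$$\mathcal F_1=\Big\{f: f(0+)=0,\ f'>0,\ \int_0^1\frac{dx}{f(x)}\le1\Big\}\quad\text{or}\quad \mathcal F_2=\{f: f(0+)=0,\ f'\ge1\},$$

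extended to $[0,1]$ by their limits. Throughout, $f\in\mathcal F_1\cup\mathcal F_2$ and $\alpha\in(0,1)$.

**Definition 2.1** (g-BH Procedure (Ma et al., 2024)). Sort the p-values as $p_{(1)}\le\dots\le p_{(n)}$. Let $i^*$ be the largest $k$ with $f(p_{(k)})\le\alpha k/n$, or $0$ if there is none. The set $\mathcal R$ consists of the indices of the $i^*$ smallest p-values.

Equivalently, $i^*$ is the largest $k$ such that at least $k$ of the values $f(p_i)$ are at most $\alpha k/n$. Hence the threshold

$$\tau=\frac\alpha n\max\{i^*,1\}$$

is nonincreasing in each p-value. We have $f(p_{(k)})\le\tau$ for $k\le i^*$, and $f(p_{(k)})>\alpha k/n\ge\tau$ for $k>i^*$. Therefore

$$\mathcal R=\{i: f(p_i)\le\tau\}.\tag{2}$$

## 3. FDR Control of g-BH Procedure

A set $\mathcal D\subseteq[0,1]^n$ is *increasing* if raising coordinates of a point of $\mathcal D$ never takes it out of $\mathcal D$.

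**Definition 3.1** (PRDS (Benjamini & Yekutieli, 2001)). The p-values are *positively regression dependent on the subset* $\mathcal N_0$ (PRDS) if, for each $i\in\mathcal N_0$ and each increasing Borel set $\mathcal D$, the function $x\mapsto\mathbb P(\mathbf p\in\mathcal D\mid p_i=x)$ has a nondecreasing version.

We always use such versions, extended monotonically to all of $[0,1]$, and we take the constant $1$ for the sure event.

**Theorem 3.2.** *Let $f\in\mathcal F_1\cup\mathcal F_2$. If the p-values are mutually independent, or are PRDS on $\mathcal N_0$, then*

$$\mathrm{FDR}_{g\text{-}BH}\le\frac{n_0}{n}\alpha\le\alpha .$$

The proof is in Appendix B.1. This contains both parts of Theorem 3.6 of Ma et al., whose PRDS part allows only $f\in\mathcal F_2$.

The idea is that PRDS lets us regard $\tau$ as a nonincreasing function of $p_i$ and of independent noise. Once the noise is fixed, a single constant lies between $p_i$ and $\tau$ whenever $p_i\le\tau$.

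## 4. FPR Control of g-BH Procedure

### 4.1. Analytical Framework

We use the model of Ma et al., keeping only the assumptions that we need. Let $p_i=\Psi(T_i)$, where $\Psi$ is the null survival function of the statistics $T_i$. For $n\ge2$, $\lambda>1$ and $0<\beta<r<r_{\max}$, put

$$n_1=n^{1-\beta},\qquad \mu=(\lambda r\log n)^{1/\lambda}.$$

The OOD statistics are shifted by $\mu$. From the tailed generalized Gaussian assumption we use only the upper bounds

$$\Psi(x)\le\frac{e^{-x^\lambda/\lambda}}{C_u}\ \ (x>\mathsf X_u),\qquad \mathbb P(T_i<\mu-x)\le\frac{e^{-x^\lambda/\lambda}}{C_u}\ \ (x>\mathsf X_l,\ i\in\mathcal N_1).\tag{3}$$

Here $\mathsf X_l,\mathsf X_u\ge0$ and, as in Ma et al., $0<C_u\le2$. They also assume independence, and matching lower bounds with a constant $C_l>C_u$. Standard Gaussian noise satisfies (3) with $\lambda=C_u=2$ and $\mathsf X_l=\mathsf X_u=0$.

Write

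$$d_\lambda(x,y)=|x^{1/\lambda}-y^{1/\lambda}|^\lambda,\qquad \zeta(\alpha)=\frac{\log(1/\alpha)}{\log n},\qquad b=\beta+\zeta(\alpha),\qquad \kappa=\Big(\frac{\beta}{r_{\max}-\beta}\Big)^{\frac{1-\lambda}{\lambda}}.$$

Thus $n^{-b}=\alpha n_1/n$.

### 4.2. Upper Bound of the Expected FPR

The main step involves no probability.

**Proposition 4.1.** *For every $\mathbf p\in[0,1]^n$,*

$$|\mathcal N_1\setminus\mathcal R|\le2\,\Big|\Big\{i\in\mathcal N_1: f(p_i)>\frac{\alpha n_1}{2n}\Big\}\Big|.$$

The proof is in Appendix C.1. To apply the proposition, choose $K\ge1$ with

$$f\big(n^{-b}/(2K)\big)\le n^{-b}/2.\tag{4}$$

Such a $K$, possibly depending on $n$, always exists because $f(0+)=0$. Any $K\ge1$ with $f(x)\le Kx$ on $(0,1)$ will do. Set

$$s=b+\frac{\log(2K/C_u)}{\log n},\qquad t=(\lambda s\log n)^{1/\lambda}.$$

The bounds (3) apply at the fixed threshold $t$ when

$$t>\mathsf X_u\quad\text{and}\quad\mu-t>\mathsf X_l.\tag{5}$$

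If $K$ and the model parameters are fixed, then $s\to\beta<r$, so (5) holds for all large $n$.

**Theorem 4.2.** *Assume (3), (4) and $b\le r$. Assume also that (5) holds or that $\mathsf X_l=\mathsf X_u=0$. Then, under any dependence among $T_1,\dots,T_n$,*

$$\mathbb E[\mathrm{FPR}_{g\text{-}BH}]\le\frac{2}{C_u}\Big(\frac{2K}{C_u}\Big)^{\kappa}\,n^{-d_\lambda(\beta+\zeta(\alpha),\,r)}.\tag{6}$$

The proof is in Appendix B.2.

In their Appendix B.2, Ma et al. assume that $f(x)\le9x$ and that $n$ is large enough for the tail bounds to apply. With these conditions stated, their theorem is the case $K=9$. Their lower limit for $r$, defined through $\omega=C_u/(36C_l)$, equals $r_{\min}(\omega\alpha)=b+\log(3/C_u)/\log n$.

**Corollary 4.3** (Theorem 4.2 of Ma et al.). *Assume (3), $C_l>C_u$ and $r_{\min}(\omega\alpha)<r<r_{\max}$. Suppose that $f(x)\le9x$ and that $n$ is large enough for (5) to hold with $K=9$. Then*

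$$\mathbb E[\mathrm{FPR}_{g\text{-}BH}]\le\frac{2}{C_u}\Big(\frac{108C_l}{C_u^2}\Big)^{\kappa}\,n^{-d_\lambda(\beta+\zeta(\alpha),\,r)}.\tag{7}$$

Their further requirement $n\ge\max\{n_{\omega\alpha},n_{\min}\}$ is not needed.

**Corollary 4.4.** *Fix $\alpha$ and the model parameters, and assume (3). If (4) holds with $K=n^{o(1)}$, then $\mathrm{FPR}_{g\text{-}BH}\to0$ in probability.*

Both corollaries are proved in Appendix B.3. Allowing $K$ to grow is useful, because no member of $\mathcal F_1$ satisfies $f(x)\le9x$. For example, $f(x)=\frac x2\log^2(e^2/x)$ belongs to $\mathcal F_1$ and admits $K=\log^2n$ for large $n$.

## 5. Comparison

### 5.1. Comparison of the Proofs

**FDR.** Starting from Definition 3.1, the standard proof has four steps:

1. Deduce that $\mathbb P(\mathbf p\in\mathcal D\mid p_i\le x)$ is nondecreasing in $x$.
2. Split the error according to the number of rejections.
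3. Shift the conditioning event from each level to the next.
4. Telescope the sum.

Ma et al. also use a geometric discretization, an invariance property of PRDS, and a separate leave-one-out proof for the independent case. Appendix B.1 has two steps in place of all these: write $\tau$ through its conditional quantiles, and compare it with a constant.

**FPR.** Ma et al. use a binomial Chernoff bound to control the event that g-BH is stricter than the fixed threshold. This requires independence. It also leaves an additive error, which they absorb through a minimum sample size. Proposition 4.1 holds on every outcome, so there is no exceptional event to estimate.

### 5.2. Comparison of the Hypotheses

Theorem 3.2 adds no hypothesis to the original. Corollary 4.3 has two that are absent from the printed statement.

The first is $f(x)\le9x$, which Ma et al. describe as costing no generality. The second is (5). They impose it at $\eta=(\lambda r_{\min}(\omega\alpha)\log n)^{1/\lambda}$, which is our $t$ for $K=3/2$. So when $f(x)\le3x/2$, which includes ordinary BH, Theorem 4.2 gives (7) under exactly their condition. For $K=9$, our $t$ exceeds $\eta$ by $o(1)$. Their proof misses this shift because their display (20) has $9/3$ where the calculation gives $3/9$.

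The next result shows that the growth restriction and the shift are both needed.

**Proposition 5.1.** *Take $\lambda=2$, $C_u=2$, $C_l=3$, $\alpha=0.05$, $\beta=1/2$, $r=3/4$ and $r_{\max}=0.9$. Let $n$ be a sufficiently large perfect square, and let*

*(1) $f(x)=2\sqrt x$, which belongs to $\mathcal F_1\cap\mathcal F_2$, or*

*(2) $f(x)=9x$, which belongs to $\mathcal F_2$.*

*In each case there is a model that satisfies the printed hypotheses of Theorem 4.2 of Ma et al., together with $\eta>\mathsf X_u$ and $\mu-\eta>\mathsf X_l$, in which $\mathbb E[\mathrm{FPR}_{g\text{-}BH}]\ge0.4$.*

The proof is in Appendix C.2. The right side of (7) tends to zero for these parameters, so (7) fails in both cases.

## 6. Conclusion

Both guarantees of the g-BH procedure follow from a pointwise comparison with a fixed threshold. For the FDR, the comparison is made at each conditional quantile level and loses nothing. For the FPR, it is made by counting and loses a factor of two.

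## Impact Statement

This work is theoretical and leaves the decision rule unchanged. It clarifies the conditions under which the guarantees of the rule can be relied on.

## A. Related Work

**FDR Control.** For $f(x)=x$, Theorem 3.2 is due to Benjamini & Hochberg (1995) and Benjamini & Yekutieli (2001). The reduction to inequality (8) below is that of Blanchard & Roquain (2008), and Ramdas et al. (2019) call (8) the super-uniformity lemma. The telescoping proof remains in use in recent work (Hemerik, 2026; Wei, 2026).

The closest antecedent of our argument is Lemma 3.2(i) of Blanchard & Roquain. It is (8) for a threshold that is a deterministic nonincreasing function of $p_i$, and the last step of our proof reproves it. They use it for independent p-values and treat PRDS separately. Our observation is that this easy case already implies the PRDS case.

The two other ingredients are standard. Representation by conditional quantiles inverts the transformation of Rosenblatt (1952). The inequality $f(x)\ge x$ for $f\in\mathcal F_1$ is a familiar property of p-to-e calibrators (see Vovk & Wang, 2021).

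**FPR Control.** In statistics, the expected FPR is called the false non-discovery rate. Arias-Castro & Chen (2017) show that it vanishes for BH when $r>\beta$, using a uniform estimate for empirical distribution functions. Rabinovich et al. (2020, Theorem 2) prove a finite-sample bound of the form (7) for BH with independent statistics. We take from these works the idea of comparing with a fixed threshold. The derivative estimate in Appendix B.2 also appears in Appendix C.3 of Ma et al. What we add is Proposition 4.1.

We know of no earlier appearance of that proposition or of the quantile proof of (8), although both are elementary. No cited result is used as a step in the proofs below.

## B. Proofs of the Main Results

### B.1. Proof of Theorem 3.2

*Proof.* Independent p-values are PRDS, because conditioning on $p_i=x$ then just substitutes $x$ for the $i$-th coordinate. So assume PRDS.

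We have $f(x)\ge x$. For $\mathcal F_2$ this is the mean value theorem, and for $\mathcal F_1$ it follows from $x/f(x)\le\int_0^x dy/f(y)\le1$. By (2),

$$\mathrm{FDP}\le\frac\alpha n\sum_{i\in\mathcal N_0}\frac{\mathbf 1\{p_i\le\tau\}}{\tau}.$$

It therefore suffices to show, for each $i\in\mathcal N_0$, that

$$\mathbb E\Big[\frac{\mathbf 1\{p_i\le\tau\}}{\tau}\Big]\le1.\tag{8}$$

For $u\in(0,1)$, let $g_u(x)$ be the $u$-quantile of $\tau$ given $p_i=x$:

$$g_u(x)=\min\Big\{v\in\{\tfrac\alpha n,\tfrac{2\alpha}n,\dots,\alpha\}:\ \mathbb P(\tau\le v\mid p_i=x)\ge u\Big\}.$$

Each set $\{\tau\le v\}$ is increasing, so PRDS makes $g_u$ nonincreasing. If $U$ is uniform on $(0,1)$ and independent of $p_i$, then $(p_i,g_U(p_i))$ has the same law as $(p_i,\tau)$. Hence it suffices to prove (8) with $g_u(p_i)$ in place of $\tau$, for each fixed $u$.

Let $c>0$ be the least of the finitely many values of $g_u$ on the set $A=\{x:x\le g_u(x)\}$, which contains $0$. For $x,y\in A$,

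$$x\le\max\{x,y\}\le g_u(\max\{x,y\})\le g_u(y).$$

Thus $x\le c\le g_u(x)$ for every $x\in A$, and so

$$\frac{\mathbf 1\{p_i\le g_u(p_i)\}}{g_u(p_i)}\le\frac{\mathbf 1\{p_i\le c\}}{c}.$$

By (1), the right side has expectation at most $1$. □

*Remark.* Some authors define PRDS by conditioning on $p_i\le x$, which is a weaker assumption. Theorem 3.6 of Ma et al. does not need this variant, but quantiles handle it too. Define $g_u(x)$ by conditioning on $p_i\le x$, and sum over the levels $v$ with $\mathbb P(p_i\le v)>0$. By (1), the left side of (8) is at most

$$\sum_v\mathbb P(\tau=v\mid p_i\le v)=\mathbb E\,\big|\{v:g_U(v)=v\}\big|\le1,$$

because a nonincreasing function has at most one fixed point.

### B.2. Proof of Theorem 4.2

*Proof.* Put $D(x)=\big(\max\{r^{1/\lambda}-x^{1/\lambda},0\}\big)^\lambda$. We first show that

$$\mathbb E[\mathrm{FPR}]\le\frac2{C_u}\,n^{-D(s)}.\tag{9}$$

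If $s\ge r$, the right side is $2/C_u\ge1$ and there is nothing to prove. If $s<r$, then (5) holds under either hypothesis of the theorem. By (3), $T_i\ge t$ implies

$$p_i\le\Psi(t)\le n^{-s}/C_u=n^{-b}/(2K),$$

and then $f(p_i)\le\alpha n_1/(2n)$ by (4). Proposition 4.1 and (3) give

$$\mathbb E[\mathrm{FPR}]\le\frac2{n_1}\sum_{i\in\mathcal N_1}\mathbb P(T_i<t)\le\frac2{C_u}e^{-(\mu-t)^\lambda/\lambda}=\frac2{C_u}\,n^{-D(s)},$$

which is (9).

It remains to replace $s$ by $b$. For $\beta\le x<r$, subadditivity of $y\mapsto y^{1/\lambda}$ gives

$$|D'(x)|=\big((r/x)^{1/\lambda}-1\big)^{\lambda-1}\le(r/x-1)^{(\lambda-1)/\lambda}\le\kappa .$$

Since $D$ is continuous and vanishes on $[r,\infty)$, it is $\kappa$-Lipschitz on $[\beta,\infty)$. As $\beta\le b\le s$ and $b\le r$,

$$n^{-D(s)}\le n^{\kappa(s-b)}\,n^{-D(b)}=(2K/C_u)^\kappa\,n^{-d_\lambda(b,r)}.$$

Substituting this into (9) proves (6). □

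### B.3. Proof of Corollaries 4.3 and 4.4

*Proof.* In Corollary 4.3, condition (4) holds with $K=9$, and $r>r_{\min}(\omega\alpha)>b$ because $C_u\le2$. Since $18/C_u<108C_l/C_u^2$, inequality (6) implies (7).

In Corollary 4.4, both $b$ and $s$ tend to $\beta<r$. Hence $b\le r$ and (5) hold for large $n$, and (6) gives $\mathbb E[\mathrm{FPR}]\le n^{-d_\lambda(\beta,r)+o(1)}\to0$. Markov's inequality gives convergence in probability. □

## C. Proofs of the Propositions

### C.1. Proof of Proposition 4.1

*Proof.* Let $k$ be the number of $i\in\mathcal N_1$ with $f(p_i)\le\alpha n_1/(2n)$. We must show that $|\mathcal N_1\setminus\mathcal R|\le2(n_1-k)$.

If $k\le n_1/2$, the right side is at least $n_1$. Otherwise, these $k$ values are at most $\alpha k/n$, so $i^*\ge k$. By (2), all $k$ indices are rejected, and $|\mathcal N_1\setminus\mathcal R|\le n_1-k$. □

### C.2. Proof of Proposition 5.1

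*Proof.* Let $T_i=Z_i+\mu\mathbf 1\{i\in\mathcal N_1\}$, where the $Z_i$ are i.i.d. and continuous, with $\Psi(x)=\frac12e^{-x^2/2}$ for $x\ge0$. Take $\mathsf X_u=1$. The negative half of the law is chosen below. For large $n$, the printed conditions on $n$ and $r$ hold, and $\eta>\mathsf X_u$.

Define $x_n>0$ by $f(\Psi(x_n))=2\alpha n^{-\beta}$. If $|\mathcal R|\ge2n_1$, then $\mathrm{FDP}\ge1/2$. By Theorem 3.2 and Markov's inequality, this event has probability at most $2\alpha$. Outside it, $\tau<2\alpha n^{-\beta}$, so no input with $T_i\le x_n$ is rejected. Therefore

$$\mathbb E[\mathrm{FPR}]\ge\mathbb P(Z_1\le x_n-\mu)-0.1,$$

and it suffices to make the probability on the right at least $1/2$.

**Case 1: $f(x)=2\sqrt x$.** Take the law to be symmetric and $\mathsf X_l=1$, so that $\mu-\eta>\mathsf X_l$ for large $n$. We have $\Psi(x_n)=\alpha^2/n<\frac12n^{-3/4}=\Psi(\mu)$. Hence $x_n>\mu$, and the probability is at least $1/2$.

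**Case 2: $f(x)=9x$.** For large $n$,

$$\Psi(\mu)=\tfrac12n^{-3/4}<\Psi(x_n)=\tfrac29\alpha n^{-1/2}<\Psi(\eta)=\tfrac13\alpha n^{-1/2},$$

so $\eta<x_n<\mu$. Choose $\mathsf X_l\in(\mu-x_n,\ \mu-\eta)$. Set $\mathbb P(Z_1\le-x)=\frac12e^{-x^2/2}$ for $x\ge\mathsf X_l$, and spread the remaining negative mass uniformly over $(-\mathsf X_l,\ x_n-\mu)$. This law satisfies the upper and lower tail bounds with $C_u=2$ and $C_l=3$, and $\mathbb P(Z_1\le x_n-\mu)=1/2$. □
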